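\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\Rg}{\mathsf{R}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\logit}{logit}

\title{Privacy Against an Unknown Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the inference framework of Calmon and Fawaz, a user distorts her data to minimize the gain of an adversary whose cost function she knows. We ask what she loses by not knowing it. For a secret with $k$ values and any metric distortion, we show that one mapping with distortion $K\delta$ concedes at most $k/(2K)$ more than the best mapping with distortion $\delta$, simultaneously for all cost functions with values in $[0,1]$. The bound does not depend on the size or geometry of the data alphabet, and the mapping is found by linear programming. The factor $k$ improves to $\pi\sqrt{k}$ when the user observes the secret, and to $\ln k$ when the data is a function of the secret. We prove that all three rates are optimal up to constants, for large $k$ and a wide range of $K$. Finally, we examine the usual design, which minimizes mutual information. It attains the optimal rate in the third setting. In the other two its regret can be of order $1/\log K$, even for a secret with three values.
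\end{abstract}

\section{Introduction}

\subsection{Motivation}
A user who releases data usually knows how accurate the release has to be. She seldom knows what the recipient hopes to infer from it. One recipient may want her exact income bracket, another only whether she is in the top bracket, and a third may act only when nearly certain.

Calmon and Fawaz \cite{CF} describe each such adversary by a cost function, and choose the release that minimizes his cost gain under a distortion constraint. Every cost function thus has its own optimal mapping, and the user can deploy only one of them. In \cite{CF} the choice is made in favor of the self-information cost, which leads to mutual information.

This paper asks whether the user has to make that choice. Is there one mapping that protects her against every adversary nearly as well as the mapping tailored to him? If so, how much extra distortion does it need, and does minimizing mutual information produce it?

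\subsection{Contributions}
We measure a mapping by its \textit{regret}. This is the largest amount, over all cost functions with values in $[0,1]$, by which the adversary's gain exceeds his gain under the tailored mapping. The tailored mapping has distortion $\delta$, and ours is allowed $K\delta$.

First, we determine the order of the minimax regret for a secret with $k$ values. It is $\Theta(\min\{1,\kappa/K\})$, where $\kappa$ depends on what the user observes:
\begin{center}
\begin{tabular}{lc}
\hline
Observation & $\kappa$\\
\hline
arbitrarily correlated with the secret & $k$\\
determines the secret & $\sqrt{k}$\\
is a function of the secret & $\ln k$\\
\hline
\end{tabular}
\end{center}
The upper bounds hold for all $k$ and $K$, all priors and all finite metric spaces. The lower bounds hold for large $k$, with $K\le 2^{k/128}$ in the first two rows and $K\le\sqrt{k}$ in the third.

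Second, we derive the upper bounds from a structural fact. For every prior and every $\Delta>0$, some mapping with distortion $\Delta$ has \textit{exactly} the same joint distribution with the secret as a channel that is $(2k/\Delta)$-differentially private with respect to the metric. We call this channel a \textit{twin} of the mapping. The twin is never run and need not be accurate, which is why the dimension of the data does not enter.

Third, we compare with the self-information design. It attains the optimal rate in the third row. In the first two rows it can require $K=\exp(\Omega(1/\epsilon))$ to guarantee regret $\epsilon$, however its distortion level is tuned, while $K=O(1/\epsilon)$ is enough for our mappings.

\subsection{Related Work}
The use of mutual information in the framework of \cite{CF} is usually justified by a theorem of Makhdoumi \textit{et al.} \cite{funnel}: a cost bounded by $L$ has gain at most $2\sqrt2L\sqrt{I(S;U)}$. An axiomatic justification is given in \cite{jiao}. Leakage capacities \cite{alvim} and maximal leakage \cite{issa} instead take the worst case over adversaries. These approaches control the gain itself. They do not compare it with the least gain that a given adversary could have been held to, and the bound of \cite{funnel} is vacuous once accuracy forces a leakage of one bit.

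The closest work that we know is that of Khouzani and Malacaria \cite{KM}. They study channels that are exactly optimal for a whole family of entropies under constraints on the allowed outputs. They find such channels in special cases and show by example that they need not exist. The least favorable pairs of Huber and Strassen \cite{HS} are an exact result of the same kind for two hypotheses. We are not aware of earlier bounds on how closely universal optimality can be approached in general. Our regret is a prior-weighted deficiency in the sense of Blackwell and Le Cam \cite{blackwell,lecam}, maximized over all competing mappings. Granting extra resources to the less informed party is standard in online algorithms \cite{ST}.

The mirror-image question, in which privacy is fixed and the \textit{utility} is unknown, is studied in \cite{GRS,BN,unknownutil}. Uncertainty about the prior is treated in \cite{diaz}, and the effect of the user's observations on the mutual information tradeoff in \cite{BWI}.

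Several of our tools are borrowed. Theorem~\ref{thm:gen} uses the exponential mechanism \cite{MT}, with a score in the spirit of \cite{HT,AD}, and a bound on the mean of a Gibbs measure going back to \cite{KV}. Theorem~\ref{thm:dir} uses bounded noise, as does \cite{DK}, with the density of least Fisher information on an interval \cite{bickel}. Theorem~\ref{thm:qry} is a short consequence of Mir's observation \cite{mir} that rate-distortion channels are exponential mechanisms. The coupling in Lemma~\ref{lem:twin} is familiar from metric differential privacy \cite{metricdp,kawamoto}. Example~\ref{ex:had} draws on the classical use of Hadamard matrices to produce projections of large norm \cite{sobczyk}.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:form} defines the regret. The upper and lower bounds are proved in Section~\ref{sec:results}. Section~\ref{sec:compare} treats the self-information design, and Section~\ref{sec:conc} concludes.

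\section{General setup and threat model}\label{sec:setup}
We use the model of \cite{CF} with a metric distortion. All alphabets are finite, information is measured in nats, and $\TV$ denotes total variation distance.

\subsection{General setup}
Alice observes $Y\in\calY$, which is correlated with a secret $S\in\calS$, where $|\calS|\le k$. She sends Bob an output $U\in\calU$ drawn from a \textit{mapping} $p_{U|Y}$, so that $S\to Y\to U$. Both parties know $p_{S,Y}$ and the mapping.

The set $\calU$ carries a metric $\rho$. Without privacy concerns Alice would send $X\in\calU$, a given function of $Y$. Often $X=Y$, but $Y$ may also contain information for which Bob has not asked.

\begin{defn}
An \textit{instance} consists of $p_{S,Y}$, the space $(\calU,\rho)$ and the function defining $X$. A mapping has \textit{distortion} $\Delta$ if $\E[\rho(X,U)]\le\Delta$.
\end{defn}

\subsection{Threat model}
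Bob chooses a distribution $q$ on $\calS$ and pays $C(S,q)$. Unless stated otherwise, $C$ takes values in $[0,1]$. His least expected costs before and after the release are
\[
c_0^*=\inf_q\E[C(S,q)],\quad c_u^*=\inf_q\E[C(S,q)|U=u],
\]
and his average cost gain is $\Delta C(U)=c_0^*-\E[c_U^*]$.

Since $\E[c_U^*]$ is the infimum of $\E[C(S,q(U))]$ over all rules $q(\cdot)$, post-processing $U$ cannot increase the gain. For the same reason,
\begin{equation}\label{eq:cont}
|\Delta C(U)-\Delta C(U')|\le\TV(p_{S,U},p_{S,U'}).
\end{equation}

In examples we describe Bob by a \textit{payoff} $g(s,a)\in[-1,1]$ on a finite set of actions. This set always includes abstention, which pays $0$. Let $\val_g(U)$ be his largest expected payoff when he sees $U$. If $a^*(q)$ is a best action under the belief $q$, then $C(s,q)=(1-g(s,a^*(q)))/2$ is a proper cost function, and
\begin{equation}\label{eq:payoff}
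\Delta C(U)-\Delta C(V)=\tfrac12\left(\val_g(U)-\val_g(V)\right).
\end{equation}

\section{A regret formulation for the privacy-accuracy tradeoff}\label{sec:form}

\subsection{The regret as an optimization problem}
Let $\Delta C^{\rm opt}(\delta)$ be the least gain among mappings with distortion $\delta$. This is the tradeoff of \cite{CF}, which Alice can attain when she knows $C$.

\begin{defn}
The \textit{regret} of a mapping at level $\delta$ is
\[
\Reg_\delta(U)=\sup_C\left[\Delta C(U)-\Delta C^{\rm opt}(\delta)\right].
\]
For $K\ge1$, the \textit{minimax regret} of a class of instances is
\[
\Rg(k,K)=\sup\ \min_{p_{U|Y}:\ \E[\rho(X,U)]\le K\delta}\Reg_\delta(U),
\]
where the supremum is over $\delta>0$ and over the instances of the class with $|\calS|\le k$.
\end{defn}

No bound is placed on $|\calY|$ or $|\calU|$. It is therefore not evident that $\Rg(k,K)$ tends to zero as $K$ grows.

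\subsection{Application examples}
We consider three classes, all of which appear in \cite{CF}.

\subsubsection{Hiding inferred features} The prior $p_{S,Y}$ is arbitrary, as when $S$ is a health risk that Alice herself can only estimate. We write $\Rg_{\rm gen}$ for this class.

\subsubsection{Hiding known features} Alice has direct access to the secret, that is, $S$ is a function of $Y$. We write $\Rg_{\rm dir}$.

\subsubsection{Queries to a database} The secret is a database and $Y$ is a function of $S$. We write $\Rg_{\rm qry}$.

The following example shows why the factor $K$ is needed. We return to it in Section~\ref{sec:lower}.

\begin{example}[Two incompatible adversaries]\label{ex:two}
Let $X$ be uniform on $\calU=\{\pm1\}^n$, with the Hamming metric. Independently, let $J$ be uniform on $[n]=\{1,\dots,n\}$ and let $B$ be a fair bit. If $B=0$, set $\sigma=X_J$ and $Y=(X,B)$. If $B=1$, let $\sigma$ be an independent fair sign and set $Y=(X,B,J,\sigma)$. The secret is $S=(J,B,\sigma)$. For $\theta=\pm1$, Bob chooses $a\in\{\pm1\}^n$ and receives
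\[
g_\theta(S,a)=\theta^B\sigma a_J.
\]

If Alice knows $\theta$, she overwrites $X_J$ by $-\theta\sigma$ when $B=1$, and changes nothing when $B=0$. Her output $V$ has distortion at most $1$ and is independent of $(J,B)$. The payoff becomes $(-1)^BV_Ja_J$, so $\val_{g_\theta}(V)=0$.

Now take any mapping, and let Bob play $a=U$. Given $B=0$, the index $J$ is independent of $(X,U)$. His payoff averaged over $\theta$ is therefore
\begin{equation}\label{eq:two}
\E[\mathbf{1}\{B=0\}X_JU_J]\ge\frac12-\frac2n\E[\rho(X,U)].
\end{equation}
Either adversary can be defeated with distortion $1$, but defeating both takes distortion $n/4$.
\end{example}

\section{Minimax regret results}\label{sec:results}

\subsection{Stable twins}
\begin{defn}
Let $Q$ be a channel from $\calU$ to $\calU$, and let $Z$ be its output on input $X$. We call $Q$ a \textit{twin} of a mapping if $p_{S,Z}=p_{S,U}$. We call $Q$ \textit{$\lambda$-stable} if, for all $v,v'\in\calU$,
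\[
\TV\big(Q(\cdot|v),Q(\cdot|v')\big)\le\lambda\rho(v,v').
\]
\end{defn}

A stable twin allows anyone who holds an accurate release to imitate ours.

\begin{lem}\label{lem:twin}
Suppose that a mapping has a $\lambda$-stable twin. Then every $C$ and every $V\in\calU$ jointly distributed with $(S,X)$ satisfy
\[
\Delta C(U)\le\Delta C(V)+\lambda\E[\rho(X,V)].
\]
In particular, $\Reg_\delta(U)\le\lambda\delta$ for all $\delta$.
\end{lem}
\begin{proof}
Let $Z'$ be the output of $Q$ on input $V$. Then $\Delta C(Z')\le\Delta C(V)$. By convexity of total variation, $\TV(p_{S,Z},p_{S,Z'})\le\lambda\E[\rho(X,V)]$. Since $\Delta C(U)=\Delta C(Z)$, the claim follows from \eqref{eq:cont}.
\end{proof}

\begin{remark}
A stable channel applied to $X$ is its own twin, but such channels cannot give bounds in terms of $k$ alone. If $X$ is uniform on the Hamming cube $\{\pm1\}^N$, a $\lambda$-stable channel has $\E[X_iU_i]\le\lambda$ for each $i$. Its expected distortion is then at least $(1-\lambda)N/2$.
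\end{remark}

We construct twins with the help of two elementary facts.

\begin{lem}\label{lem:tools}
(i) Let $\mathcal T$ be a set of mappings and $\mathcal Q$ a set of channels, both nonempty, compact and convex. Suppose that for every family $(a_u)_{u\in\calU}$ of vectors in $\mathbb R^{\calS}$, some members of $\mathcal T$ and $\mathcal Q$ have outputs $U$ and $Z$ with
\begin{equation}\label{eq:sep}
\E[a_U(S)]\le\E[a_Z(S)].
\end{equation}
Then some mapping in $\mathcal T$ has a twin in $\mathcal Q$.

(ii) If $P,P'$ are densities with a common support and $\ln(P/P')$ takes values in an interval of length $w$, then $P\le e^wP'$ and $\TV(P,P')\le w/4$.
\end{lem}
\begin{proof}
(i) The distributions $p_{S,U}$ and $p_{S,Z}$ range over two compact convex sets. If these were disjoint, a linear functional would be strictly larger on the first than on the second, contrary to \eqref{eq:sep}.

(ii) The interval contains $0$, which gives the first bound. For the second, let $P_t\propto P^t(P')^{1-t}$. For any event $F$, the derivative of $P_t(F)$ is the covariance under $P_t$ of $\mathbf 1_F$ and $\ln(P/P')$. Their standard deviations are at most $1/2$ and $w/2$. Now integrate over $t\in[0,1]$.
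\end{proof}

\subsection{Arbitrary observations}
The next theorem produces a mapping and its twin together. Constraint \eqref{eq:lp3} is differential privacy with respect to $\rho$, in the sense of \cite{metricdp}.

\begin{thm}\label{thm:gen}
Let $r\le k$ be the rank of the matrix $p_{S,X}$, let $\Delta>0$, and put $\gamma=r/\Delta$. There are channels $T$ and $Q$ on $\calU$ such that, for all values of the free variables,
\begin{align}
&\textstyle\sum_uT(u|v)\rho(v,u)\le\Delta,\label{eq:lp1}\\
&\textstyle\sum_vp_{S,X}(s,v)\big[T(u|v)-Q(u|v)\big]=0,\label{eq:lp2}\\
&Q(u|v)\le e^{2\gamma\rho(v,v')}Q(u|v'),\label{eq:lp3}\\
&\textstyle\sum_u|Q(u|v)-Q(u|v')|\le\gamma\rho(v,v').\label{eq:lp4}
\end{align}
Consequently, applying $T$ to $X$ gives a mapping with distortion $\Delta$ and $\Reg_\delta(U)\le r\delta/(2\Delta)$ for all $\delta$.
\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:tools}(i), with $\mathcal T$ given by \eqref{eq:lp1} and $\mathcal Q$ by \eqref{eq:lp3} and \eqref{eq:lp4}. Fix $(a_u)$. We have
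\begin{equation}\label{eq:bary}
\E[a_U(S)]=\sum_v\Big\langle p_{S,X}(\cdot,v),\sum_uT(u|v)a_u\Big\rangle,
\end{equation}
and likewise for $Z$. We may therefore project each $a_u$ onto the column space of $p_{S,X}$. The polytope $A=\operatorname{conv}\{a_u\}$ then has dimension $r'\le r$. If $r'=0$, take $T$ to be the identity and $Q$ constant. Assume from now on that $r'\ge1$.

For $v\in\calU$ and $b\in A$, define
\[
h_v(b)=\min\Big\{\sum_u\mu(u)\rho(v,u):\sum_u\mu(u)a_u=b\Big\},
\]
where $\mu$ ranges over distributions on $\calU$. Let $\mu_{v,b}$ be a minimizer, chosen measurably in $b$. The function $h_v$ is convex and nonnegative, and $h_v(a_v)=0$. The constraint on $\mu$ does not involve $v$, so the triangle inequality gives
\begin{equation}\label{eq:lip}
|h_v(b)-h_{v'}(b)|\le\rho(v,v').
\end{equation}

Let $B_v$ have density proportional to $e^{-\gamma h_v}$ with respect to $r'$-dimensional volume on $A$. Fix any $v_0\in\calU$, and set
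\[
T(\cdot|v)=\E[\mu_{v,B_v}],\qquad Q(\cdot|v)=\E[\mu_{v_0,B_v}].
\]
Under both distributions the mean of $a_u$ is $\E[B_v]$. By \eqref{eq:bary}, condition \eqref{eq:sep} holds with equality.

By \eqref{eq:lip}, the log-ratio of the densities of $B_v$ and $B_{v'}$ lies in an interval of length $2\gamma\rho(v,v')$. The channel $Q$ processes $B_v$ by a rule that does not depend on $v$. Lemma~\ref{lem:tools}(ii) thus shows that $Q\in\mathcal Q$.

It remains to check \eqref{eq:lp1}, whose left side is $\E[h_v(B_v)]$. Let $\Phi(t)=\int_Ae^{-t\gamma h_v}$. For $t\ge1$, the map $b\mapsto a_v+(b-a_v)/t$ sends $A$ into itself, and convexity gives
\[
h_v\big(a_v+(b-a_v)/t\big)\le h_v(b)/t.
\]
Hence $\Phi(t)\ge t^{-r'}\Phi(1)$. Differentiating at $t=1$ yields $\gamma\E[h_v(B_v)]=-\Phi'(1)/\Phi(1)\le r$, so $T\in\mathcal T$.

Lemma~\ref{lem:tools}(i) now provides a pair satisfying \eqref{eq:lp1}--\eqref{eq:lp4}. Its twin is $(\gamma/2)$-stable, and Lemma~\ref{lem:twin} bounds the regret.
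\end{proof}

For a binary secret the regret is therefore at most $1/K$, whatever the data may be.

\begin{remark}
With auxiliary variables for the absolute values, \eqref{eq:lp1}--\eqref{eq:lp4} is a linear feasibility problem of size polynomial in $k$ and $|\calU|$. No cost function appears in it, and every solution has the stated regret.
\end{remark}

\begin{remark}
There is also a guarantee for unbounded costs. Let $\Delta=K\delta$, and suppose that $\rho(X,V)\le\delta$ almost surely. In the notation of Lemma~\ref{lem:twin}, \eqref{eq:lp3} gives $p_{S,Z'}\le e^{2r/K}p_{S,U}$. Hence $\E[c_U^*]\ge e^{-2r/K}\E[c_V^*]$ for every nonnegative cost. For example, $H(S|U)\ge e^{-2r/K}H(S|V)$.
\end{remark}

\begin{remark}
If all distortions are measured by $\E[\rho^2]^{1/2}$, the regret is at most $(r+1)/K$. To see this, let $h_v(b)$ be the minimum of $(\sum_u\mu(u)\rho(v,u)^2)^{1/2}$. Then \eqref{eq:lip} still holds and $h_v^2$ is convex. Writing $m(t)$ for the volume of $\{h_v\le t\}$, contraction toward $a_v$ shows that $m(t)/t^{2r}$ is nonincreasing. The sum of $h_v(B_v)$ and an independent exponential variable of rate $\gamma$ has density proportional to $e^{-\gamma t}m(t)$. It is thus stochastically dominated by a Gamma variable of shape $2r+1$ and rate $\gamma$. This gives $\E[h_v(B_v)^2]\le(2r+2)^2/\gamma^2$, and we take $\gamma=(2r+2)/\Delta$.
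\end{remark}

\subsection{Direct access to the secret}
When Alice knows $S$, she can treat each of its values separately. The twin can then be built from independent noise in each coordinate, which saves a square root.

\begin{thm}\label{thm:dir}
If $S$ is a function of $Y$, then for every $\Delta>0$ some mapping with distortion $\Delta$ has a $\pi\sqrt k/(2\Delta)$-stable twin. It satisfies $\Reg_\delta(U)\le\pi\sqrt k\,\delta/(2\Delta)$ for all $\delta$.
\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:tools}(i) to all mappings with distortion $\Delta$ and all channels with the stated stability. Fix $(a_u)$. Since Alice knows both $S$ and $X$, linear programming duality gives $\beta\ge0$ such that
\begin{equation}\label{eq:dual}
\min_{\E[\rho(X,U)]\le\Delta}\E[a_U(S)]=\E[f_X(S)]-\beta\Delta,
\end{equation}
where $f_v(s)=\min_u[a_u(s)+\beta\rho(v,u)]$. Note that $f_v\le a_v$ coordinatewise and that $\|f_v-f_{v'}\|_\infty\le\beta\rho(v,v')$.

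Let $N\in\mathbb R^{\calS}$ have independent coordinates with density
\[
\varphi(t)=\frac1\Delta\sin^2\Big(\frac{\pi t}{2\Delta}\Big),\qquad0\le t\le2\Delta.
\]
Extended by zero, $\varphi$ is continuously differentiable. It has mean $\Delta$ and Fisher information $\pi^2/\Delta^2$.

Order $\calU$ arbitrarily. On input $v$, let $Q$ return the first $u$ such that $a_u\ge f_v-\beta N$ coordinatewise. Such a $u$ exists, because $v$ qualifies. Then $\E[a_Z(S)]\ge\E[f_X(S)]-\beta\Delta$, and \eqref{eq:sep} follows from \eqref{eq:dual}.

We now check stability. If $\beta=0$, then $f_v$ and $Q(\cdot|v)$ do not depend on $v$. Otherwise put $z=(f_v-f_{v'})/\beta$. The output is a fixed function of $f_v-\beta N$, so the distance between $Q(\cdot|v)$ and $Q(\cdot|v')$ is at most the distance between the laws of $N$ and $N+z$. Integrating the derivative of the density along $z$ bounds the latter by
\[
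\frac12\E\Big|\sum_sz_s\frac{\varphi'(N_s)}{\varphi(N_s)}\Big|
\le\frac{\pi\|z\|_2}{2\Delta}\le\frac{\pi\sqrt k}{2\Delta}\rho(v,v'),
\]
since the summands are independent and centered. Lemma~\ref{lem:twin} gives the regret bound.
\end{proof}

As before, the mapping and its twin can be computed by solving a linear feasibility problem.

\subsection{Queries to a database}
For queries, the mapping proposed in \cite{CF} already has a stable twin.

\begin{thm}\label{thm:qry}
Let $Y$ be a function of $S$ and let $\Delta>0$. Every mapping that minimizes $I(S;U)$ subject to distortion $\Delta$ satisfies $\Reg_\delta(U)\le H(X)\delta/(2\Delta)$ for all $\delta$.
\end{thm}
\begin{proof}
Here $I(S;U)=I(X;U)+I(S;U|X)$. Replacing a mapping by $p_{U|X}$ removes the last term and preserves the distortion. A minimizer therefore satisfies $S\to X\to U$ and attains the rate-distortion function $R_X(\Delta)$.

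Let $-\beta$ be a subgradient of $R_X$ at $\Delta$. Then $p_{U|X}$ minimizes $I(X;U)+\beta\E[\rho(X,U)]$. By \cite[Ch.~10]{CT}, on the support of $X$ it equals
\[
Q(u|v)=\frac{p_U(u)e^{-\beta\rho(v,u)}}{\sum_{u'}p_U(u')e^{-\beta\rho(v,u')}}.
\]
This formula defines a twin on all of $\calU$, which is $(\beta/2)$-stable by Lemma~\ref{lem:tools}(ii). Convexity gives $\beta\Delta\le R_X(0)-R_X(\Delta)\le H(X)$, and Lemma~\ref{lem:twin} applies.
\end{proof}

\subsection{Matching lower bounds}\label{sec:lower}
The lower bounds apply to all mappings, with or without a stable twin. We start by isolating the features of Example~\ref{ex:two} that we need.

\begin{defn}
An \textit{$(n,L,\eta)$-conflict} is an instance together with a finite family of payoffs $(g_\theta)_{\theta\in\Theta}$, decision rules $a_\theta(\cdot)$ and a number $w$, such that:
\begin{enumerate}
\item[(a)] the secret has a component $J$ that is uniform on $[n]$ and independent of $X$;
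\item[(b)] for each $\theta$, some mapping with distortion $1$ has an output $V_\theta$ with $\val_{g_\theta}(V_\theta)\le w$;
\item[(c)] for every mapping, the average over $\theta$ of $\E[g_\theta(S,a_\theta(U))]$ is at least
\[
w+\eta\big(2-\E[\rho(X,U)]/L\big).
\]
\end{enumerate}
\end{defn}

By \eqref{eq:two}, Example~\ref{ex:two} is an $(n,n/8,1/4)$-conflict with $w=0$ and $4n$ secret values. The next two examples supply conflicts for the other classes.

\begin{example}[Releasing a database]\label{ex:cube}
Let $S=Y=X$ be uniform on $\{\pm1\}^N$, with the Hamming metric and a constant $J$. For $\theta\in[N]$ and $a=\pm1$, let $g_\theta(s,a)=as_\theta$. Overwriting coordinate $\theta$ by $+1$ gives value $0$. The rules $a_\theta(u)=u_\theta$ have average payoff $1-2\E[\rho(X,U)]/N$. This is a $(1,N/4,1/2)$-conflict.
\end{example}

\begin{example}[Complementary subspaces]\label{ex:had}
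Let $n\ge2$ be a power of two. Let $F$ be a Hadamard matrix of order $n/2$, scaled to be orthogonal, and put
\[
O=\begin{pmatrix}0&F\\F^{\mathsf T}&0\end{pmatrix}.
\]
The matrix $O$ is symmetric and orthogonal, has zero diagonal, and has entries of size at most $\sqrt{2/n}$.

Let $t\in(0,1/2]$ be a constant fixed below. Let $G$ be standard Gaussian in $\mathbb R^n$, and let $J$ be independent and uniform on $[n]$. Given these, let $\sigma$ be a random sign with mean $\sin(tG_J)$. The secret is $S=(J,\sigma)$. For $\theta=\pm1$, put
\[
G^\theta=G-\theta t\sigma Oe_J,
\]
where $e_J$ is the $J$th coordinate vector.

Choose a finite set $\calU\subset\mathbb R^n$ and a rounding map $v\mapsto[v]\in\calU$ whose expected error in the sup norm is at most $t/(16\sqrt n)$ for each of $G$, $G^{1}$ and $G^{-1}$. Set
\[
X=[G],\quad Y=(S,X),\quad\rho(u,v)=\frac{\sqrt n}{2t}\|u-v\|_\infty.
\]
The actions are the vectors $\sin u$ for $u\in\calU$, with the sine taken coordinatewise. The payoffs are $g_\theta=\tilde g_\theta/257$, where
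\[
\tilde g_\theta(S,a)=\sigma\big(a+\theta\clip(Oa)\big)_J
\]
and $\clip$ truncates each coordinate to $[-256,256]$. Apart from the truncation, the two adversaries act in the two eigenspaces of $O$.
\end{example}

\begin{lem}\label{lem:had}
For suitable absolute constants $t,\eta>0$, Example~\ref{ex:had} is an $(n,\sqrt n/32,\eta)$-conflict.
\end{lem}
\begin{proof}
Condition (a) is immediate. For (b), Alice draws $G$ from its conditional law given $Y$ and releases $[G^\theta]$. The distortion is at most $(\sqrt2+1/8)/2<1$. It is enough to bound Bob's value when he sees $G^\theta$ itself.

Since $O$ has zero diagonal, $G^\theta_J=G_J$. Relative to the standard Gaussian measure in $v$, the density of $(J,\sigma,G^\theta)$ at $(j,\sigma,v)$ is therefore
\[
\frac1{2n}\big(1+\sigma\sin(tv_j)\big)e^{-\theta t\sigma(Ov)_j-t^2/2}.
\]
Multiplying by $\sigma$ and summing over $\sigma$ gives $\xi_j/n$, where
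\begin{align*}
\xi_j=e^{-t^2/2}\big[&\sin(tv_j)\cosh(t(Ov)_j)\\
&-\theta\sinh(t(Ov)_j)\big].
\end{align*}
For the rest of the proof of (b), inner products and norms refer to the uniform probability measure on $[n]$, and $v$ is standard Gaussian. Bob's value for $\tilde g_\theta$ is at most
\begin{equation}\label{eq:valhad}
\E\max_a\big|\langle\xi,a+\theta\clip(Oa)\rangle\big|.
\end{equation}

Write $\xi=tz+\zeta$ with $z=v-\theta Ov$. For each $j$, the variables $v_j$ and $(Ov)_j$ are independent standard Gaussians. Thus $\E\|z\|_4\le12^{1/4}<2$. Moreover, $\xi_j$ is odd in $t$, and for $|t|\le1/2$ its third derivative is bounded by $e^{|(Ov)_j|}$ times a fixed polynomial in $|v_j|$ and $|(Ov)_j|$. Taylor's theorem gives $\E\|\zeta\|_2\le c_1t^3$ for an absolute constant $c_1$.

Every action has $\|Oa\|_2=\|a\|_2\le1$. Since $O$ is a symmetric involution, $\langle z,a+\theta Oa\rangle=0$. The scalar inequality $|y-\clip y|^{4/3}\le256^{-2/3}y^2$ gives
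\[
\|Oa-\clip(Oa)\|_{4/3}\le1/16.
\]
By H\"older's inequality, \eqref{eq:valhad} is at most $t/8+2c_1t^3$. We fix $t$ small enough that this is at most $t/4$.

For (c), let $a_\theta(u)=\sin u$. The average of $\tilde g_\theta$ over $\theta$ is then $\sigma\sin U_J$. We have
\begin{align*}
\E[\sigma\sin G_J]&=\E[\sin(tG_1)\sin G_1]\\
&=e^{-(1+t^2)/2}\sinh t\ge t/2.
\end{align*}
Consequently, every mapping satisfies
\begin{align*}
\E[\sigma\sin U_J]&\ge\frac t2-\E\|U-G\|_\infty\\
&\ge\frac t4+\frac t{16}\Big(2-\frac{32}{\sqrt n}\E[\rho(X,U)]\Big).
\end{align*}
So (b) and (c) hold with $w=t/(4\cdot257)$ and $\eta=t/(16\cdot257)$.
\end{proof}

A conflict forces constant regret as long as $K\le L$. For larger $K$ we use many copies of it, each of interest to different adversaries. A code lets the copies share nearly the same secret alphabet.

\begin{lem}\label{lem:amp}
Consider an $(n,L,\eta)$-conflict, and let $m=\lceil K/L\rceil$. Suppose that there are $m$ words in $[\ell]^n$, any two of which agree in at most $n/2$ positions. Then there is an instance with at most $\ell|\calS|$ secret values in which, for $\delta=1/m$, every mapping with distortion $K\delta$ has regret at least
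\[
\frac{\eta}{2m}\ge\frac\eta4\min\Big\{1,\frac LK\Big\}.
\]
The construction preserves direct access. If $n=1$, it also preserves the class of queries.
\end{lem}
\begin{proof}
Let $W$ be a uniformly chosen word, independent of $(S,Y)$. Set
\[
S'=(S,W_J),\quad Y'=(Y,W),\quad X'=(X,W).
\]
The outputs are pairs $(u,\omega)$, where $\omega$ is one of the words, with the metric
\[
\rho'=\rho(u,u')+(2L/\eta)\mathbf1\{\omega\ne\omega'\}.
\]
The two claims about classes are clear. For each $(\theta,\omega)$, let an action $a$ other than abstention pay $g_\theta(S,a)$ if $W_J=\omega_J$, and $-1$ otherwise. This payoff is a function of $S'$ and $a$.

If Alice knows $(\theta,\omega)$, she releases $(V_\theta,\omega)$ when $W=\omega$, and $X'$ otherwise. Her distortion is $1/m$. When $W\ne\omega$, the index $J$ is uniform given the output, by (a). The event $W_J=\omega_J$ then has conditional probability at most $1/2$, so no action has positive expected payoff. By (b), Bob's value is at most $w/m$.

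Now take any mapping with distortion $K/m\le L$, and write its output as $U'=(U,\widehat W)$. Since $W$ is independent of $(S,Y)$, we have $S\to Y\to U$, and (c) applies to $U$. Let adversary $(\theta,\omega)$ play $a_\theta(U)$ if $\widehat W=\omega$, and abstain otherwise. When he plays, his payoff equals $g_\theta(S,a_\theta(U))$ if $\widehat W=W$, and is smaller by at most $2$ if not. Averaged over $(\theta,\omega)$, the expected payoff is at least $1/m$ times
\begin{align*}
&w+\eta\big(2-\E[\rho(X,U)]/L\big)-2\Pr(\widehat W\ne W)\\
&\qquad=w+\eta\big(2-\E[\rho'(X',U')]/L\big)\ge w+\eta.
\end{align*}
Some adversary thus has value at least $(w+\eta)/m$, and \eqref{eq:payoff} completes the proof.
\end{proof}

We can now put the two sides together.

\begin{thm}\label{thm:main}
For all $k\ge2$ and $K\ge1$,
\[
\Rg_{\rm gen}\le\frac k{2K},\quad
\Rg_{\rm dir}\le\frac{\pi\sqrt k}{2K},\quad
\Rg_{\rm qry}\le\frac{\ln k}{2K}.
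\]
Conversely, there is an absolute constant $c>0$ such that, for all $k\ge2^{16}$,
\begin{align*}
\Rg_{\rm gen}&\ge c\min\{1,k/K\}&&\text{if }K\le2^{k/128},\\
\Rg_{\rm dir}&\ge c\min\{1,\sqrt k/K\}&&\text{if }K\le2^{k/128},\\
\Rg_{\rm qry}&\ge c\min\{1,(\ln k)/K\}&&\text{if }K\le\sqrt k.
\end{align*}
\end{thm}
\begin{proof}
The upper bounds are Theorems~\ref{thm:gen}--\ref{thm:qry} with $\Delta=K\delta$, together with $H(X)\le\ln k$ for queries.

For the first two lower bounds, let $n$ be the largest power of two with $64n\le k$. Then $n>k/128$ and $n\ge1024$. Examples~\ref{ex:two} and~\ref{ex:had} have $L=n/8$ and $L=\sqrt n/32$, respectively. Both are at least $1$, so $m\le2^n$. Take $\ell=16$. At most $2^n16^{n/2}=8^n$ words agree with a given word in more than $n/2$ positions. A greedy choice therefore yields $2^n$ words as required by Lemma~\ref{lem:amp}. The resulting instances have at most $64n\le k$ secret values.

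For the third, use Example~\ref{ex:cube} with $N=\lfloor\frac12\log_2k\rfloor\ge8$. Then $L=N/4\ge2$ and $m\le\sqrt k$. Apply Lemma~\ref{lem:amp} with $\ell=m$ and the $m$ words of length one. The secret takes $m2^N\le k$ values.
\end{proof}

In particular, fix a small $\epsilon>0$ and let $k$ be large. The distortion factor needed to guarantee regret $\epsilon$ is $\Theta(k/\epsilon)$, $\Theta(\sqrt k/\epsilon)$ and $\Theta((\ln k)/\epsilon)$ in the three classes.

\section{Comparison with the self-information design}\label{sec:compare}
By Theorems~\ref{thm:qry} and~\ref{thm:main}, minimizing mutual information has optimal regret for queries, up to a constant. We show next that this fails in the other two classes, even if Alice may tune the distortion level. The reason is that a perturbation which lowers $I(S;U)$ can reveal a feature of $S$ that was independent of the undistorted data.

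\begin{thm}\label{thm:log}
For every $K\ge1$ there are $\delta>0$ and an instance with direct access and $k=3$ with the following property. For every $\Delta\in[0,K\delta]$, every mapping that minimizes $I(S;U)$ subject to distortion $\Delta$ has
\[
\Reg_\delta(U)\ge\frac1{128(\log_2K+9)}.
\]
\end{thm}
\begin{proof}
Let $m=\lceil\log_2K\rceil+8$ and $\delta=2/m$. Let $p_S=(\frac14,\frac14,\frac12)$ on $\{1,2,3\}$, and let $X_0$ be a bit with
\[
\Pr(X_0=1|S=s)=x_s,\qquad x=(1,\tfrac12,\tfrac34).
\]
Let $J$ be independent and uniform on $[m]$. Set $X=(J,X_0)$ and $Y=(S,X)$. The points $(j,0)$ and $(j,1)$ form \textit{block} $j$ and are at distance $2^j$. Points of different blocks are at distance $2^{m+2}$.

\textit{Step 1: one block.} Given $t>0$ and $\bar z\in(0,1)$, let $z_s$ be the point closest to $x_s$ in the interval
\begin{equation}\label{eq:int}
\{z:|\logit z-\logit\bar z|\le t\},
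\end{equation}
where $\logit z=\ln(z/(1-z))$. We claim that some $\bar z\in[\frac12,\frac34]$ satisfies $\sum_sp_S(s)z_s=\bar z$. At $\bar z=\frac12$, every $z_s$ is at least $\frac12$. At $\bar z=\frac34$, we have $z_3=\frac34$ and $z_1+z_2\le\frac32$. Indeed, either $z_2=\frac12$, or $z_1$ and $z_2$ are the endpoints of \eqref{eq:int}, whose sum is $1+8/(10+6\cosh t)$. The claim follows by continuity.

For $t\ge t_0=\ln(63/23)$, one solution is $z_2=\frac12$, $z_3=\frac34$ and $\bar z=(2+z_1)/4$, where $z_1\in[\frac78,1)$ is defined by
\begin{equation}\label{eq:z}
e^t=\frac{z_1(2-z_1)}{(1-z_1)(2+z_1)}.
\end{equation}
To check this, note that the right side increases from $63/23$ to infinity, and that \eqref{eq:z} makes $z_1$ the upper endpoint of \eqref{eq:int}. The interval contains $\frac12$, and hence $\frac34$, provided that $2z_1^3-z_1^2+4z_1\ge4$. This holds for $z_1\ge\frac78$.

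\textit{Step 2: the minimizers.} Fix $\beta>0$, and put $t_j=\beta2^j$. Let $U^*$ stay in block $j=J$ and change the conditional probability of the bit $1$ from $x_s$ to $z_s$, moving as little mass as possible. Here $z$ is the solution for $t=t_j$, taken to be the explicit one when $t_j\ge t_0$. Define
\[
\psi_s(u)=\ln\big(p_{S|U^*}(s|u)/p_S(s)\big).
\]
The numbers $\psi_s(j,1)$ and $\psi_s(j,0)$ have opposite signs or both vanish. Their difference is $\logit z_s-\logit\bar z$. It lies in $[-t_j,t_j]$, and it equals $t_j$ when $z_s<x_s$ and $-t_j$ when $z_s>x_s$. In particular, $|\psi_s|\le\beta2^m$. It follows that $U^*$ always minimizes $\psi_S(u)+\beta\rho(X,u)$ over $u$, and that no minimizer lies outside the block of $X$.

For any mapping, $I(S;U)+\beta\E[\rho(X,U)]$ equals
\begin{align*}
&\E[\psi_S(U)+\beta\rho(X,U)]\\
&\qquad+\textstyle\sum_up_U(u)D(p_{S|U=u}\|p_{S|U^*=u}).
\end{align*}
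Every minimizer of this quantity therefore stays in the block of $X$ and has the posteriors of $U^*$. The two posteriors in a block are distinct, because $z_1>\bar z$, and they must average to $p_S$. This determines their weights, so $p_{S,U}=p_{S,U^*}$.

\textit{Step 3: the regret.} Let $U$ be as in the statement. If $\Delta=0$, then $U=X$. Otherwise, by convex duality, $U$ minimizes $I(S;U)+\beta\E[\rho(X,U)]$ for some $\beta\ge0$.

We first rule out $\beta2^m<t_0$. In that case
\[
p_{U|S}((m,1)|1)-p_{U|S}((m,1)|2)\le\frac{20}{43m}.
\]
For $\beta=0$ this holds because $U$ is independent of $S$. For $\beta>0$ it holds because \eqref{eq:int} has length at most $\tanh(t_m/2)\le20/43$. The corresponding difference for $X$ is $1/(2m)$, and $(m,1)$ is at distance at least $2^m$ from every other point. Hence
\[
\E[\rho(X,U)]\ge\frac{2^m}{4m}\Big(\frac12-\frac{20}{43}\Big)>2^{m-8}\delta\ge K\delta,
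\]
a contradiction. Two cases remain.

Suppose that $U=X$ or $t_1\ge t_0$. Then $z_2=\frac12$ and $z_3=\frac34$ in every block. Let Bob name $2$ or $3$. He pays $1$ for naming $3$ when $S=2$, pays $\frac12$ for naming $2$ when $S=3$, and otherwise pays nothing. His gain is $\frac14\TV(p_{U|S=2},p_{U|S=3})=\frac1{16}$. Releasing $X$ with block $1$ collapsed to a point has distortion $\delta$ and gain $(1-1/m)/16$. The regret is at least $1/(16m)$.

Suppose instead that $t_1<t_0\le t_m$. Then some block has $t_0\le t_j<2t_0$, and \eqref{eq:z} gives $z_1\le31/32$ there. Let Bob guess whether $S=3$, paying $1$ for an error. This event is independent of $X$, so $\Delta C^{\rm opt}(\delta)=0$. His gain from $U$ is
\[
\tfrac12\TV(p_{U|S=3},p_{U|S\ne3})\ge\frac{1-z_1}{4m}\ge\frac1{128m}.
\]
Since $m\le\log_2K+9$, the theorem follows.
\end{proof}

On the same instance, the mapping of Theorem~\ref{thm:gen} has regret at most $3/(2K)$.

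\section{Conclusions}\label{sec:conc}
We showed that a user can protect herself against all bounded cost functions at once, nearly as well as against any one of them, at a price in distortion that is bounded in terms of the number of secret values alone. For a fixed small regret the price is of order $k$, $\sqrt k$ or $\ln k$, according to what she observes. Mappings that achieve it can be found by convex programming. Minimizing mutual information achieves it for database queries, but can be exponentially worse in the target regret when hiding features. We have not optimized the constants. We have also not determined the minimax regret for $K$ beyond the ranges of Theorem~\ref{thm:main}, or for the maximum cost gain of \cite{CF}.

\begin{thebibliography}{99}
\bibitem{CF} F. du Pin Calmon and N. Fawaz, ``Privacy against statistical inference,'' in \emph{Proc. Allerton Conf.}, 2012, arXiv:1210.2123.
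\bibitem{funnel} A. Makhdoumi, S. Salamatian, N. Fawaz, and M. M\'edard, ``From the information bottleneck to the privacy funnel,'' in \emph{Proc. IEEE ITW}, 2014, arXiv:1402.1774.
\bibitem{jiao} J. Jiao, T. A. Courtade, K. Venkat, and T. Weissman, ``Justification of logarithmic loss via the benefit of side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{alvim} M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, and G. Smith, ``Additive and multiplicative notions of leakage, and their capacities,'' in \emph{Proc. IEEE CSF}, 2014.
\bibitem{issa} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{KM} M. H. R. Khouzani and P. Malacaria, ``Leakage-minimal design: Universality, limitations, and applications,'' in \emph{Proc. IEEE CSF}, 2017.
\bibitem{HS} P. J. Huber and V. Strassen, ``Minimax tests and the Neyman--Pearson lemma for capacities,'' \emph{Ann. Statist.}, vol. 1, 1973.
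\bibitem{blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, 1953.
\bibitem{lecam} L. Le Cam, ``Sufficiency and approximate sufficiency,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{ST} D. D. Sleator and R. E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, vol. 28, 1985.
\bibitem{GRS} A. Ghosh, T. Roughgarden, and M. Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' in \emph{Proc. ACM STOC}, 2009.
\bibitem{BN} H. Brenner and K. Nissim, ``Impossibility of differentially private universally optimal mechanisms,'' in \emph{Proc. IEEE FOCS}, 2010.
\bibitem{unknownutil} ``Releasing one private state to decision-makers with unknown utilities,'' arXiv:2612.08562, 2026.
\bibitem{diaz} M. Diaz, H. Wang, F. P. Calmon, and L. Sankar, ``On the robustness of information-theoretic privacy measures and mechanisms,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
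\bibitem{BWI} Y. O. Basciftci, Y. Wang, and P. Ishwar, ``On privacy-utility tradeoffs for constrained data release mechanisms,'' in \emph{Proc. ITA Workshop}, 2016.
\bibitem{MT} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. IEEE FOCS}, 2007.
\bibitem{HT} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. ACM STOC}, 2010.
\bibitem{AD} H. Asi and J. C. Duchi, ``Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{KV} A. T. Kalai and S. Vempala, ``Simulated annealing for convex optimization,'' \emph{Math. Oper. Res.}, vol. 31, 2006.
\bibitem{DK} Y. Dagan and G. Kur, ``A bounded-noise mechanism for differential privacy,'' in \emph{Proc. COLT}, 2022.
\bibitem{bickel} P. J. Bickel, ``Minimax estimation of the mean of a normal distribution when the parameter space is restricted,'' \emph{Ann. Statist.}, vol. 9, 1981.
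\bibitem{mir} D. J. Mir, ``Information-theoretic foundations of differential privacy,'' in \emph{Proc. Foundations and Practice of Security}, 2012.
\bibitem{metricdp} K. Chatzikokolakis, M. E. Andr\'es, N. E. Bordenabe, and C. Palamidessi, ``Broadening the scope of differential privacy using metrics,'' in \emph{Proc. PETS}, 2013.
\bibitem{kawamoto} Y. Kawamoto and T. Murakami, ``Local obfuscation mechanisms for hiding probability distributions,'' in \emph{Proc. ESORICS}, 2019, arXiv:1812.00939.
\bibitem{sobczyk} A. Sobczyk, ``Projections in Minkowski and Banach spaces,'' \emph{Duke Math. J.}, vol. 8, 1941.
\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\end{thebibliography}

\end{document}
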